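# On the Number of Dimensions Needed for Linear Analogies in Word Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Word embeddings built from the top $K$ eigenvectors of the pointwise mutual information (PMI) matrix solve analogies by vector addition. Korchinski, Karkada, Bahri and Wyart explain this with a model in which a word is a list of $d$ binary attributes, and find that analogies are solved once $K$ reaches $d$. We determine how far $K$ can be lowered in that model, for $d\to\infty$, randomly drawn attribute parameters, and Gaussian noise of fixed variance on the PMI. (i) If the strengths and frequencies of the attributes are generic, meaning i.i.d. with a regular joint density, three dimensions solve all but a vanishing fraction of analogies. One dimension does not, and under a non-degeneracy condition neither do two. (ii) For generic attributes and the complete vocabulary, four dimensions solve every analogy with high probability, and three do not. (iii) If the two values of each attribute are exactly equally frequent, the complete vocabulary needs $d-O(1)$ dimensions. Deleting a constant fraction of the words at random then helps: for small enough noise, accuracy jumps from 0 to 1 at $K\sim 2d/\log_2 d$. In cases (i) and (ii) we also locate the thresholds for noise that grows as a power, below $1/2$, of the vocabulary size.

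## 1. Introduction and Motivation

Word embeddings assign to each word $x$ a vector $W_x\in\mathbb R^K$, and they often satisfy relations such as

$$W_{\rm king}-W_{\rm man}+W_{\rm woman}\approx W_{\rm queen}.$$

The standard test of this property asks whether "queen" is the word closest to the left-hand side [2]. Passing it requires the parallelogram to close. It also requires that no other word sit near its fourth corner.

Korchinski, Karkada, Bahri and Wyart [1] account for the first requirement. They describe a word by $d$ binary attributes that act independently on co-occurrence. Every eigenvector of the PMI matrix with nonzero eigenvalue is then affine in the attributes, so parallelograms close at every $K$. The second requirement is what determines the dimension. In their simulations each eigenvector carries one attribute, and accuracy becomes perfect at $K=d$, when the last attribute enters.

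Those simulations use *balanced* attributes, whose two values are equally frequent, although the model allows unequal frequencies. We ask whether one dimension per attribute is needed in the model as a whole. We find that this requirement comes from the exact symmetry of the balanced, complete vocabulary. Unequal frequencies and missing words both break the symmetry. Each eigenvector then acquires a small component along every attribute, and these components can be enough to tell words apart despite noise.

## 2. Our Contributions

We prove matching upper and lower bounds on the dimension, for the embedding and the top-1 test of [1]. All statements concern $d\to\infty$, i.i.d. attribute parameters and Gaussian noise. Section 4 gives the precise assumptions.

(1). For generic attributes and noise of fixed variance, the top **three** eigenvectors have accuracy tending to 1. This holds for the complete vocabulary, and for nearly isotropic vocabularies whose size is a large enough power of $d$. Three is minimal under a non-degeneracy condition (Theorem 1).

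(2). For the same attributes and noise, the least dimension that solves *every* analogy of the complete vocabulary is **four**, with high probability (Theorem 2).

(3). More generally, with $m$ words and noise of size $m^\beta$, $0\le\beta<1/2$, these two transitions occur at $2/(1-2\beta)$ and $(\log_2 9)/(1-2\beta)$.

(4). For balanced attributes and small fixed noise, randomly deleting any constant fraction of the vocabulary lowers the required dimension from $d-O(1)$ to $(2+o(1))\,d/\log_2 d$ (Theorem 3).

## 3. Related Work

The link between word embeddings and the PMI [3] underlies several explanations of linear analogies [4, 5, 6]. These explain why parallelograms approximately close. The role of the dimension has been studied through denoising [4], through a bias–variance trade-off for the Gram matrix [7], and through the order in which eigenvectors are learned [8]. Work following [1] derives embedding geometry from symmetries of the co-occurrence statistics [9, 10]. To our knowledge, no sharp threshold below $d$ was known for top-1 accuracy of the PMI embedding in the model of [1].

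Our proofs reduce the question to the spacing of subset sums. The constants $2$ and $\log_2 9$, and the scale $d/\log_2 d$, appear in the coin-weighing bounds of Erdős and Rényi [11]. Moment methods for random subset sums are well developed [12, 13], including for vectors [14, 15] and for coefficients in $\{0,\pm1\}$ [16]. We borrow these methods, and the amplification by independent batches used in [15]. The transition in Theorem 3 resembles the all-or-nothing phenomenon in regression [17].

Those results concern independent summands. For generic attributes our summands are entries of eigenvectors, so they depend on one another through the eigenvalues. We remove this dependence by placing a grid on the spectral parameter, a device from random matrix theory (see, e.g., [18]). The main work is to do so while losing only a polynomial factor in $d$.

## 4. The attribute model and the analogy test

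**Co-occurrence.** In the model of [1], a word is a point $x\in\{\pm1\}^d$. Attribute $k$ has a strength $s_k$, and $q_k\le1$ is the ratio of the frequencies of its values $+1$ and $-1$. The ratio $P(x,y)/P(x)P(y)$ is a product over attributes. Its $k$th factor is $1+s_k$ if $x_k=y_k=1$, is $1+q_k^2s_k$ if $x_k=y_k=-1$, and is $1-q_ks_k$ otherwise. Define $\delta_k,\eta_k,\gamma_k$ by

$$e^{\delta_k+\gamma_k+2\eta_k}=1+s_k,\qquad e^{\delta_k+\gamma_k-2\eta_k}=1+q_k^2s_k,\qquad e^{\delta_k-\gamma_k}=1-q_ks_k. \tag{1}$$

With $\phi(x)=(1,x)$ and $\delta=\sum_k\delta_k$, taking logarithms gives

$$\mathrm{PMI}(x,y)=\phi(x)^\top J\phi(y),\qquad J=\begin{pmatrix}\delta&\eta^\top\\ \eta&\mathrm{diag}(\gamma)\end{pmatrix}.$$

We consider two kinds of parameter law, neither depending on $d$.

- **Generic attributes.** The pairs $(s_k,q_k)$ are i.i.d. Their density is bounded, has compact support in $(0,1)^2$, and is bounded away from zero on some open set. The uniform law on $[0.2,0.8]\times[0.98,0.99]$ is an example.
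- **Balanced attributes.** All $q_k=1$, and the $s_k$ are i.i.d. with a bounded density of compact support in $(0,1)$.

**Vocabulary.** A vocabulary is a set $V\subseteq\{\pm1\}^d$ of $m$ words, chosen independently of the parameters. Let $\Phi$ be the matrix with rows $\phi(x)$, $x\in V$, and let $\Sigma=\Phi^\top\Phi/m$. We call $V$ *nearly isotropic* if

$$\|\Sigma-I\|\le d^2/\sqrt m.$$

The complete vocabulary has $\Sigma=I$. By Markov's inequality for $\|\Sigma-I\|_F^2$, a uniformly random vocabulary is nearly isotropic with high probability. So is a union of polynomially many random two-dimensional faces of the cube.

**Embedding.** We observe $\Phi J\Phi^\top+\sigma\Xi$, where $\Xi$ is an independent symmetric matrix with independent $N(0,1)$ entries above the diagonal. This is the Gaussian noise of [1], except that we take the diagonal entries to be $N(0,2)$, which makes $\Xi$ orthogonally invariant.

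Let $(\hat\lambda_a,\hat v_a)$ be the eigenvalues and unit eigenvectors of $(\Phi J\Phi^\top+\sigma\Xi)/m$, in decreasing order. The embedding is

$$W_x=\Big(\sqrt{m\hat\lambda_a}\;\hat v_a(x)\Big)_{a\le K}.$$

We write $\bar\lambda_a,\bar v_a,\bar W$ for the same objects at $\sigma=0$. The map $x\mapsto\bar W_x$ is affine. Signs of eigenvectors do not affect distances, and we choose them as convenient.

**Test.** An *analogy* consists of four distinct words of $V$ with $x^1-x^2+x^3=x$. It is *solved* if its answer $x$ is the unique word of $V$ whose vector is nearest to the query $W_{x^1}-W_{x^2}+W_{x^3}$.

A *benchmark* is a probability distribution on analogies, depending only on $V$, under which each word is the answer with probability at most $b/m$ for a constant $b$. Its *accuracy* is the total weight of the solved analogies. The two-attribute families of [1] are benchmarks. So is the uniform distribution on all analogies of the cube.

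**Conventions.** "With high probability" (w.h.p.) means with probability tending to 1 as $d\to\infty$. The letters $c,C$ denote positive constants, and $\mathrm{poly}$ denotes a factor at most $d^C$. They may change from line to line, and may depend on $K$ when $K$ is fixed.

## 5. The resolution set by the noise

Put $\tau=\sigma/\sqrt m$ and $\Lambda=\mathrm{diag}(\bar\lambda_1,\dots,\bar\lambda_K)$. In this section the parameters and $V$ are given. We assume that $V$ is nearly isotropic, that $K\le d$, and that

$$\bar\lambda_1\le\mathrm{poly},\qquad \bar\lambda_K\ge 1/\mathrm{poly},\qquad \bar\lambda_a-\bar\lambda_{a+1}\ge1/\mathrm{poly}\quad(a\le K). \tag{2}$$

We also assume $\tau+m^{-1/2}\le d^{-C}$, with $C$ large enough in terms of the exponents in (2).

The noise then moves the words independently, by about $\tau$ in each coordinate.

**Lemma 1.** *There are independent standard Gaussian vectors $g_x\in\mathbb R^K$, $x\in V$, such that w.h.p.*

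$$\max_{x\in V}\big\|W_x-\bar W_x-\tau\Lambda^{-1/2}g_x\big\|\le \frac{\tau}{d\sqrt{\bar\lambda_1}}. \tag{3}$$

Words closer together than this resolution get confused.

**Lemma 2.** *(a) Let $\kappa=(\bar\lambda_1/\bar\lambda_K)^{1/2}$. Suppose that, for all but $o(m)$ words, $\bar W_x$ lies in one of $B$ axis-parallel boxes with sides $\tau\bar\lambda_a^{-1/2}$. If $(m/B)^{1/K}/\kappa\to\infty$, then the accuracy on any benchmark tends to 0 in probability.*

*(b) Fix $K$ and $r$. Suppose an analogy has answer $x$, and a fifth word $y$ satisfies $\|\bar W_x-\bar W_y\|\le r\tau\bar\lambda_K^{-1/2}$. Then there is an event of probability at least $c(K,r)>0$, determined by the Gaussian vectors of these five words, on which (3) implies that the analogy is not solved.*

Both lemmas are proved in Appendix A1.

## 6. Generic attributes: almost all analogies

In Sections 6 and 7 the attributes are generic, $K$ is fixed, and $\sigma=\sigma_0m^\beta$ with fixed $\sigma_0>0$ and $0\le\beta<1/2$. Define

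$$K_c=\frac{2}{1-2\beta},\qquad\text{so that}\qquad \tau=\sigma_0\,m^{-1/K_c}.$$

**Theorem 1.** *There is a constant $C_*$, depending on $K$, $\beta$ and the parameter law, such that the following holds for nearly isotropic vocabularies with $m\ge d^{C_*}$ and for any benchmark.*

*(a) If $K>K_c$, the accuracy tends to 1 in probability.*

*(b) If $K<K_c$, the accuracy tends to 0 in probability.*

*(c) If $\beta=0$, $K=K_c=2$ and $\mathbb E\delta_k\ne0$, the expected accuracy is at most $1-c$ for large $d$.*

The condition in (c) holds, for example, when the $q_k$ are close enough to 1, since then $\delta_k<0$.

**Eigensystem of $J$.** Eliminating $s_k$ and $q_k$ from (1) gives

$$\delta_k=h(\gamma_k,\eta_k),\qquad h(\gamma,\eta)=\log\frac{e^\gamma\cosh2\eta-e^{-\gamma}}{\sinh 2\gamma}. \tag{4}$$

Equations (1) and (4) recover $(s_k,q_k)$ smoothly from $(\gamma_k,\eta_k)$. So $(\gamma_k,\eta_k)$ also has a bounded density that is bounded away from zero on an open set. Its support is a compact subset of $(0,\infty)^2$.

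Let $\mathcal S$ be the event that $|\gamma_k-\gamma_l|\ge d^{-3}$ for all $k\ne l$. It has probability $1-O(1/d)$. On $\mathcal S$, the standard description of an arrowhead matrix [19] applies. The eigenvalues $\lambda_a$ of $J$ are the roots of

$$F(\lambda)=\sum_k\Big(\delta_k+\frac{\eta_k^2}{\lambda-\gamma_k}\Big)-\lambda. \tag{5}$$

They interlace the ordered $\gamma_k$, with $\lambda_1>\gamma_{(1)}>\lambda_2>\gamma_{(2)}>\cdots$. The unit eigenvector $e_a$ is proportional to $\big(1,(\eta_k/(\lambda_a-\gamma_k))_k\big)$.

We have $|\lambda_a|\le\|J\|\le Cd$. If a root is within $d^{-3}/2$ of a pole, the other terms of (5) sum to $O(d^4)$. Every root is therefore at least $cd^{-4}$ from every pole and, by interlacing, from every other root.

The noiseless embedding of the complete vocabulary is $W^0_x=(\sqrt{\lambda_a}\,e_a\cdot\phi(x))_{a\le K}$. For $w\in\{0,\pm1\}^d$ and $\mu\in\mathbb R^K$, define

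$$R_w(\mu)=\Big(\sum_k\frac{w_k\eta_k}{\mu_a-\gamma_k}\Big)_{a\le K},$$

and write $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_K)$. The preceding bounds show that, for $w=(x-y)/2$,

$$\|R_w(\boldsymbol\lambda)\|/\mathrm{poly}\le\|W^0_x-W^0_y\|\le\mathrm{poly}\cdot\|R_w(\boldsymbol\lambda)\|. \tag{6}$$

On a general vocabulary, the nonzero $\bar\lambda_a$ are eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$. Applying $\Phi\Sigma^{-1/2}/\sqrt m$ to the eigenvectors of this matrix gives the $\bar v_a$. The matrix is within $\mathrm{poly}/\sqrt m$ of $J$, whose gaps are at least $cd^{-4}$. Hence (2) holds, and

$$\max_{x\in V}\|\bar W_x-W^0_x\|\le\mathrm{poly}/\sqrt m. \tag{7}$$

**Words rarely collide.** Up to a polynomial factor, two words are no more likely to be close than two independent random points of $\mathbb R^K$.

**Proposition 3.** *Uniformly over nonzero $w\in\{0,\pm1\}^d$ and $t\ge3^{-d}$,*

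$$\Pr\big(\mathcal S,\ \|R_w(\boldsymbol\lambda)\|\le t\big)\le\mathrm{poly}\cdot t^K.$$

**Proof sketch.** Round $\boldsymbol\lambda$ to a grid of mesh $t$, which has about $t^{-K}$ relevant points. At a fixed grid point $\mu$, the $K$ equations $F(\mu_a)\approx0$ and the $K$ equations $R_w(\mu)\approx0$ involve sums of independent terms. They hold together with probability at most $\mathrm{poly}\cdot t^{2K}$. Vectors $w$ of very small support are treated separately. Appendix A2 gives the full proof.

**Proof of Theorem 1.** (a) By (3) and (7), w.h.p. $\max_x\|W_x-W_x^0\|\le\rho$, where $\rho=\mathrm{poly}\cdot\tau$. Call $x$ *isolated* if $\|W_x^0-W_y^0\|>8\rho$ for all other $y\in V$.

Since $W^0$ is affine, the query of any analogy with answer $x$ lies within $3\rho$ of $W^0_x$. If $x$ is isolated, the query is within $4\rho$ of $W_x$ and farther than $4\rho$ from every other $W_y$, so the analogy is solved. By (6) and Proposition 3, the expected fraction of words that are not isolated is at most

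$$\Pr(\mathcal S^c)+\mathrm{poly}\cdot m\tau^K=o(1)+\mathrm{poly}\cdot m^{1-K/K_c}=o(1).$$

Their benchmark weight is at most $b$ times their fraction.

(b) All $\bar W_x$ have norm at most $\mathrm{poly}$, and $\kappa\le\mathrm{poly}$. So we may take $B=\mathrm{poly}\cdot\tau^{-K}$, which gives $m/B\ge m^{1-K/K_c}/\mathrm{poly}$. Lemma 2(a) applies.

(c) We first check that w.h.p. both coordinates of $\bar W$ have bounded variance over $V$. Coordinate $a$ has mean square $\bar\lambda_a$, and $\bar\lambda_2=O(1)$ by interlacing. For the first coordinate there are two cases.

- If $\mathbb E\delta_k<0$, then w.h.p. $\delta\le-cd$. Equation (5) gives $cd\le Cd/(\lambda_1-\gamma_{(1)})$, so $\lambda_1=O(1)$.
- If $\mathbb E\delta_k>0$, then w.h.p. $\lambda_1\ge\delta\ge cd$. The linear part of the first coordinate of $W^0$ has squared coefficient norm at most $\lambda_1\sum_k\eta_k^2/(\lambda_1-\gamma_k)^2=O(1)$. Now use $\Sigma\preceq2I$ and (7).

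By Chebyshev's inequality, all but $m/(4b)$ words lie in a disc of constant radius. Cover it by at most $m/(16b)$ disjoint squares of side $O(m^{-1/2})=O(\tau)$. Squares with at most four words hold at most $m/(4b)$ words in total.

So analogies of total weight at least $1/2$ have an answer that shares its square with a word outside the analogy. By Lemma 2(b), each of these fails with probability bounded away from zero. ∎

## 7. Generic attributes: every analogy

A single word has $2^d-1$ competitors. The whole cube has $3^d-1$ nonzero difference vectors, and one short difference is enough to cause errors. This produces a second threshold.

**Theorem 2.** *Let $V=\{\pm1\}^d$. If $K>K_c\log_23$, then w.h.p. every analogy is solved. If $K<K_c\log_23$, then w.h.p. some analogy is not solved.*

For fixed noise the threshold is $\log_29\approx3.17$. The lower bound rests on the following converse to Proposition 3, proved in Appendix A3.

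**Proposition 4.** *Fix $0<\theta<(\log3)/K$. W.h.p. there is a nonzero $w\in\{0,\pm1\}^d$, with at least $cd$ zero entries, such that $\|R_w(\boldsymbol\lambda)\|\le\mathrm{poly}\cdot e^{-\theta d}$.*

**Proof of Theorem 2.** Suppose $K>K_c\log_23$. By Proposition 3 and a union bound over $w$, every word is isolated except with probability

$$o(1)+\mathrm{poly}\cdot3^d\,2^{-dK/K_c}=o(1).$$

Suppose instead that $K<K_c\log_23$. Choose $\theta$ strictly between $(\log2)/K_c$ and $(\log3)/K$, and take $w$ from Proposition 4. If $x$ agrees with $w$ on the support of $w$, then $y=x-2w$ is a word. Since $\bar W=W^0$, equation (6) gives $\|\bar W_x-\bar W_y\|\le\tau e^{-cd}$.

Choose two attributes outside the support. The face through $x$ in those two directions is an analogy with answer $x$, and it does not contain $y$. Varying the remaining attributes outside the support gives at least $d$ disjoint configurations of five words. Their events in Lemma 2(b) are independent, so w.h.p. one of them occurs. ∎

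## 8. Balanced attributes under vocabulary subsampling

For balanced attributes $\eta=0$ and $\delta<0$. The matrix $J$ is diagonal, and $W^0$ records only the $K$ strongest attributes.

Section 8 of [1] argues that random subsampling barely changes the eigenvectors. The change is indeed of order $m^{-1/2}$, up to polynomial factors in $d$. But this is also the order of the noise, and unlike the noise, the change is linear in the attributes. It can therefore separate words without opening the parallelograms.

**Theorem 3.** *Let the attributes be balanced and fix $\sigma>0$. Keep each word independently with a fixed probability $f\in(0,1]$. For any benchmark and any fixed $\varepsilon>0$, the following limits hold in probability.*

*(a) If $f=1$ and $d-K\to\infty$, the accuracy tends to 0.*

*(b) If $f<1$ and $K\le(2-\varepsilon)\,d/\log_2d$, the accuracy tends to 0.*

*(c) If $f<1$, $\sigma\le\sigma_*$ and $(2+\varepsilon)\,d/\log_2d\le K\le d$, the accuracy tends to 1. Here $\sigma_*>0$ depends only on $f$ and the law of the strengths.*

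**Proof sketch.** Deleting words gives each retained eigenvector an approximately Gaussian coefficient, of order $\sqrt{(1-f)/m}$, on each discarded attribute. Near the threshold there are about $d$ discarded attributes. Each coordinate thus has a signal-to-noise ratio of about $d$ and carries about $\frac12\log_2d$ bits. Identifying a word takes about $d$ bits. Appendix A4 gives the full proof.

## 9. Discussion

In the attribute model, the dimension needed for analogies is set by how finely the embedding separates words. For fixed noise, it is $d-O(1)$ under exact symmetry. It falls to about $2d/\log_2d$ when missing words break the symmetry and the noise is small, and to a constant when generic frequencies break it.

This has two consequences for interpretation. First, success on analogies does not show that attributes can be read off linearly. On the cube the attributes are orthonormal, so by Bessel's inequality the fractions of their variances explained by a linear regression on the embedding sum to at most $K$. The four-dimensional embedding of Theorem 2 solves every analogy while explaining at most $4/d$ of the variance of an average attribute.

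Second, the thresholds in Theorems 1 and 3 are the same for every benchmark. Analogies involving weak attributes appear at the same threshold as those involving strong ones. On real text, accuracy grows gradually with $K$ and differs between families [1, 8]. Our results suggest that this reflects finite-size effects, much stronger noise, or structured departures from additivity.

### Limitations

The results are asymptotic and we report no simulations. The polynomial factors are large, so the theorems make no prediction at the sizes $d\le12$ simulated in [1]. The noise is Gaussian with equal variance on all off-diagonal entries, which the sampling noise of a corpus is not. Theorem 3(c) requires small noise. Apart from Theorem 1(c), we do not describe the behavior exactly at a threshold.

# Appendices

## A1. Effect of the noise

### Proof of Lemma 1

Let $\bar T=\Phi J\Phi^\top/m$ and $E=\sigma\Xi/m$. Let $P$ be the projection onto the column span of $\Phi$, and let $Q=I-P$. W.h.p. $\|E\|\le3\tau$ and $\|PEP\|\le\mathrm{poly}\cdot\tau/\sqrt m$.

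Choose signs so that $\hat v_a\cdot\bar v_a\ge0$. By (2), first-order perturbation theory for a simple eigenvalue gives

$$\hat v_a=\bar v_a+(\bar\lambda_a-\bar T)^+E\bar v_a+O(\mathrm{poly}\cdot\tau^2),\qquad \hat\lambda_a=\bar\lambda_a+\bar v_a^\top E\bar v_a+O(\mathrm{poly}\cdot\tau^2),$$

where $^+$ denotes the pseudoinverse. Since $\bar TQ=0$ and $P\bar v_a=\bar v_a$, it follows that

$$\hat v_a=\bar v_a+\bar\lambda_a^{-1}QE\bar v_a+r_a,\qquad \|r_a\|+|\hat\lambda_a-\bar\lambda_a|\le\mathrm{poly}\cdot\tau(\tau+m^{-1/2}).$$

We now bound the entries of $r_a$. Since $\Sigma\succeq I/2$, every $u$ in the range of $P$ satisfies

$$\sqrt m\,\|u\|_\infty\le\sqrt{2(d+1)}\,\|u\|. \tag{8}$$

This applies to $Pr_a$. For $Qr_a$, conjugate $\Xi$ by any orthogonal map that fixes the range of $P$ pointwise. This preserves the law of $\Xi$ and applies the same map to $Qr_a$. The direction of $Qr_a$ is therefore uniform in the range of $Q$. By concentration on the sphere, w.h.p. $\sqrt m\|Qr_a\|_\infty\le C\sqrt{\log m}\,\|r_a\|$ for all $a\le K$. Note that $\log m\le d$.

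By orthogonal invariance, the vectors $Q\Xi\bar v_a$ are independent standard Gaussians in the range of $Q$. Add independent standard Gaussians in the range of $P$ to obtain independent $g^{(a)}\sim N(0,I_m)$. Then

$$\sqrt m\,QE\bar v_a=\tau\big(g^{(a)}-Pg^{(a)}\big),$$

and by (8), w.h.p. $\|Pg^{(a)}\|_\infty\le\mathrm{poly}/\sqrt m$ for all $a$.

Set $g_x=(g^{(a)}(x))_{a\le K}$, and multiply the expansion of $\hat v_a$ by $(m\hat\lambda_a)^{1/2}$. The left side of (3) is then at most $\mathrm{poly}\cdot\tau(\tau+m^{-1/2})$. The assumed bound on $\tau+m^{-1/2}$ gives (3). ∎

### Proof of Lemma 2

We argue with the idealized vectors $\bar W_x+\tau\Lambda^{-1/2}g_x$. Under (3), returning to $W$ changes a difference of two distances to the query by at most $8\tau/(d\sqrt{\bar\lambda_1})$. The idealized query is $\bar W_x+\tau\Lambda^{-1/2}g'$, where $g'=g_{x^1}-g_{x^2}+g_{x^3}$.

(a) Rescale by $\Lambda^{1/2}/\tau$. The noise becomes standard and the boxes become unit cubes. Assign each covered word to one cube, and put $\omega=(m/B)^{1/K}/\kappa$.

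Cubes with fewer than $n_0=(\kappa\sqrt\omega)^K$ words hold at most $m\omega^{-K/2}=o(m)$ words. It therefore suffices to treat an analogy whose answer $x$ lies in a cube with at least $n_0$ words.

Fix $\epsilon\in(0,1)$. With probability $1-O(\epsilon)$, uniformly in $K$,

$$\|g'\|\le\sqrt K/\epsilon\qquad\text{and}\qquad\|g'-g_x\|\ge\epsilon\sqrt K.$$

Condition on such values, and consider the ball of radius $\epsilon\sqrt K/(2\kappa)$ around the query. Its volume is at least $(\epsilon/\kappa)^K$. All its points lie within $(2+1/\epsilon)\sqrt K$ of the noiseless position of every word in the cube.

Each of the at least $n_0-4$ words of the cube outside the analogy thus lands in the ball independently, with probability at least $(c_\epsilon/\kappa)^K$. Since $n_0(c_\epsilon/\kappa)^K\to\infty$, w.h.p. one of them does.

In the original coordinates, this word is within $\epsilon\tau\sqrt K/(2\sqrt{\bar\lambda_1})$ of the query, while the distance of $x$ is at least twice that bound. The margin exceeds the error from (3). Now let $\epsilon\to0$.

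(b) Take the event that $\|g'\|\le1$, $\|g_y\|\le1$, and the $K$th coordinate of $g_x$ is at least $r+4$. In units of $\tau\bar\lambda_K^{-1/2}$, the query is within $r+2$ of $y$ and at least $r+3$ from $x$. ∎

## A2. Collisions are unlikely

Call $\mu\in\mathbb R^K$ *admissible* if its coordinates lie in $(0,Cd]$ and are pairwise at least $d^{-5}$ apart. Write $F(\mu)=(F(\mu_a))_{a\le K}$.

Suppose $\mathcal S$ holds and $t\le d^{-6}$. Rounding $\boldsymbol\lambda$ upward to the grid $t\mathbb Z^K$ gives an admissible $\mu$. The segments from $\lambda_a$ to $\mu_a$ stay at least $d^{-5}$ from all poles. Hence, for every $w$,

$$\|F(\mu)\|\le\mathrm{poly}\cdot t,\qquad\|R_w(\mu)-R_w(\boldsymbol\lambda)\|\le\mathrm{poly}\cdot t. \tag{9}$$

There are at most $\mathrm{poly}\cdot t^{-K}$ admissible grid points.

For a deterministic admissible $\mu$, define

$$\Psi(\gamma,\eta)=\left(\Big(h(\gamma,\eta)+\frac{\eta^2}{\mu_a-\gamma}\Big)_{a\le K},\ \Big(\frac{\eta}{\mu_a-\gamma}\Big)_{a\le K}\right)\in\mathbb R^{2K}.$$

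This is the contribution to $(F(\mu),R_w(\mu))$ of an attribute with $w_k=1$.

**Lemma 5.** *Fix $c_0>0$. Let $I$ be a deterministic set of at least $c_0d$ attributes, and let $t\ge3^{-d}$. Uniformly in admissible $\mu$, the sum $\sum_{k\in I}\Psi(\gamma_k,\eta_k)$ lies in any given ball of radius $t$ with probability at most $\mathrm{poly}\cdot t^{2K}$. Its first $K$ coordinates lie in any given ball of radius $t$ with probability at most $\mathrm{poly}\cdot t^K$.*

**Proof.** We use an elementary fact. Let $f_1,\dots,f_n$ be linearly independent analytic functions on $\mathbb R$, and fix a compact interval. Then the measure of $\{|\sum_i u_if_i|\le\epsilon\}$ in that interval tends to 0 with $\epsilon$, uniformly over unit vectors $u$. Otherwise, compactness of the sphere would give a nontrivial combination vanishing on a set of positive measure.

*One derivative.* For a unit vector $\xi=(\xi^1,\xi^2)\in\mathbb R^K\times\mathbb R^K$,

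$$\xi\cdot\partial_\eta\Psi=\Big(\sum_a\xi^1_a\Big)\partial_\eta h+2\eta\,r_1(\gamma)+r_2(\gamma),\qquad r_i(\gamma)=\sum_a\frac{\xi^i_a}{\mu_a-\gamma}.$$

Some entry $\xi^i_a$ has modulus at least $(2K)^{-1/2}$. Write $r_i(\gamma)=p(\gamma)/\prod_{a'}(\mu_{a'}-\gamma)$ with $\deg p<K$. Admissibility gives $|p(\mu_a)|\ge1/\mathrm{poly}$, so $p$ has a coefficient of modulus at least $1/\mathrm{poly}$. The fact above, applied to monomials with $\epsilon=1/d$, gives $|r_i(\gamma_k)|\ge1/\mathrm{poly}$ with probability $1-o(1)$.

For each $\gamma>0$, the function

$$\partial_\eta h=\frac{2e^\gamma\sinh2\eta}{e^\gamma\cosh2\eta-e^{-\gamma}}$$

is analytic, bounded and nonconstant in $\eta\in\mathbb R$. So $\partial_\eta h$, $\eta$ and $1$ are linearly independent. Apply the fact to these three functions with $\epsilon=1/d$, and use dominated convergence in $\gamma$. We obtain

$$\Pr\big(|\xi\cdot\partial_\eta\Psi(\gamma_k,\eta_k)|\ge d^{-C_1}\big)=1-o(1) \tag{10}$$

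for a constant $C_1$, uniformly in $\xi$ and $\mu$.

*One block.* Split $I$ into blocks of $2K$ attributes, ignoring any remainder. Call a block *good* if its $\gamma_k$ are at least $1/d$ from all $\mu_a$, and its $2K$ vectors $\partial_\eta\Psi(\gamma_k,\eta_k)$ have determinant at least $d^{-2KC_1}$ in modulus.

This modulus is the product of the distances from each column to the span of the preceding columns. Applying (10) to each column in turn shows that a block is good with probability $1-o(1)$.

Fix the $\gamma_k$ of a block, at least $1/d$ from all $\mu_a$. Consider the map from its $2K$ variables $\eta_k$, ranging over a fixed compact box, to its sum of $\Psi$. The map and its first two derivatives are bounded by $\mathrm{poly}$. At a good point, the least singular value of the derivative is at least $1/\mathrm{poly}$. So the map is injective on every cube of suitable side $1/\mathrm{poly}$ that contains a good point.

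Each value therefore has at most $\mathrm{poly}$ good preimages. Change variables and integrate over the $\gamma_k$. Restricted to the event that the block is good, its sum has density at most $\mathrm{poly}$ and is supported in a ball of radius $\mathrm{poly}$.

*All blocks.* The probability that no block is good is $o(1)^{cd}$, which is below $t^{2K}$ and $t^K$ for large $d$. For each block, condition on all attributes outside it. By the density bound, the block is good and the total lies in the given ball with probability at most $\mathrm{poly}\cdot t^{2K}$. For the first $K$ coordinates, the density and support bounds give $\mathrm{poly}\cdot t^K$. Sum over the blocks. ∎

### Proof of Proposition 3

We may assume that $t$ is below any fixed negative power of $d$, since the bound is otherwise trivial. Let $j$ be the size of the support of $w$.

*Case $j\le K$.* Write

$$\sum_k\frac{w_k\eta_k}{\lambda-\gamma_k}=\frac{p(\lambda)}{\prod_{k:\,w_k\ne0}(\lambda-\gamma_k)},\qquad \deg p<K.$$

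On $\mathcal S$ we have $|p(\gamma_k)|\ge1/\mathrm{poly}$ for $k$ in the support. Lagrange interpolation at the separated nodes $\lambda_1,\dots,\lambda_K$ then gives $\max_a|p(\lambda_a)|\ge1/\mathrm{poly}$. Thus $\|R_w(\boldsymbol\lambda)\|\ge1/\mathrm{poly}>t$, and the event is empty.

In the other two cases we use (9) and a union bound over the grid. It suffices to prove, for each deterministic admissible $\mu$ and for $t'=\mathrm{poly}\cdot t$, that

$$\Pr\big(\mathcal S,\ \|F(\mu)\|\le t',\ \|R_w(\mu)\|\le t'\big)\le\mathrm{poly}\cdot t^{2K}. \tag{11}$$

*Case $j>d/2$.* After replacing $w$ by $-w$ if necessary, at least $d/4$ attributes have $w_k=1$. Condition on the others and apply the first part of Lemma 5.

*Case $K<j\le d/2$.* Choose $K$ attributes in the support. As a function of their $\eta_k$, the vector $R_w(\mu)$ is affine. Up to column signs, its matrix is the Cauchy matrix $(1/(\mu_a-\gamma_k))$, whose determinant has modulus

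$$\frac{\prod_{a<a'}|\mu_a-\mu_{a'}|\ \prod_{k<l}|\gamma_k-\gamma_l|}{\prod_{a,k}|\mu_a-\gamma_k|}.$$

This is at least $1/\mathrm{poly}$ when the chosen $\gamma_k$ are $d^{-3}$-separated. So the event that they are separated and $\|R_w(\mu)\|\le t'$ has probability at most $\mathrm{poly}\cdot t^K$.

That event depends only on attributes in the support. Condition on them, and apply the second part of Lemma 5 to the remaining attributes, of which there are at least $d/2$. This bounds the conditional probability of $\|F(\mu)\|\le t'$ by $\mathrm{poly}\cdot t^K$, and proves (11). ∎

## A3. Collisions exist below the threshold

We prove Proposition 4. Put $t=e^{-\theta d}$, and choose $\epsilon>0$ with $\theta K<(1-4\epsilon)\log3$.

Let $\gamma_+$ be the top of the support of $\gamma_k$. Choose $\gamma_*<\gamma_+$ so that $\Pr(\gamma_k>\gamma_*)<\epsilon/2$, and so that the density of $(\gamma_k,\eta_k)$ is bounded away from zero on a rectangle inside $\{\gamma\le\gamma_*\}$. Call an attribute *low* if $\gamma_k\le\gamma_*$. By interlacing, w.h.p.

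$$\lambda_K\ge\gamma_{**}:=(\gamma_*+\gamma_+)/2.$$

Split the attributes into deterministic sets $I_0,I_1,I_2$, with $|I_0|=|I_2|=\lceil\epsilon d\rceil$. The vector $w$ will vanish on $I_0$, which supplies its zero entries.

**Step 1: freezing the eigenvalues.** Let $\mu$ be admissible, with all $\mu_a\ge\gamma_{**}$. Let $\mathcal S'$ be the event that the $\gamma_k$ with $k\in I_1\cup I_2$ are $d^{-3}$-separated. Let $\mathcal B_\mu$ be the event that $\mathcal S'$ holds, but no nonzero $w$ supported on low attributes of $I_1\cup I_2$ has $\|R_w(\mu)\|\le Ct$. Steps 2–4 show that, for every constant $A$,

$$\Pr(\mathcal B_\mu)=O(d^{-A})\quad\text{uniformly in }\mu. \tag{12}$$

The event $\mathcal B_\mu$ does not involve $I_0$. Lemma 5, applied to $I_0$, therefore gives

$$\Pr\big(\mathcal B_\mu,\ \|F(\mu)\|\le\mathrm{poly}\cdot t\big)\le O(d^{-A})\cdot\mathrm{poly}\cdot t^K.$$

The polynomial factors here do not depend on $A$. Sum over the grid and take $A$ large. By (9), w.h.p. $\mathcal B_\mu$ fails at the rounding $\mu$ of $\boldsymbol\lambda$. The resulting $w$ has $\|R_w(\boldsymbol\lambda)\|\le\mathrm{poly}\cdot t$, as required.

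**Step 2: changing coordinates.** For a low attribute define

$$Y_k=\frac{\eta_k}{\prod_a(1-\gamma_k/\mu_a)}\,(1,\gamma_k,\dots,\gamma_k^{K-1}).$$

Then $(\eta_k/(\mu_a-\gamma_k))_{a\le K}=LY_k$, where row $a$ of $L$ lists the coefficients of the polynomial $\mu_a^{-1}\prod_{a'\ne a}(1-\gamma/\mu_{a'})$. Since $\|L\|\le C$, it suffices to find a nonzero $w$ with $\|\sum_kw_kY_k\|_\infty\le t$.

On $[0,\gamma_*]$, the factor $1/\prod_a(1-\gamma/\mu_a)$ lies in $[1,C]$ and is $C$-Lipschitz, uniformly in $\mu$.

**Step 3: sums from $I_1$ cover an inverse-polynomial volume.** Except with probability $e^{-cd}$, the set $I_1$ contains at least $n=\lceil(1-4\epsilon)d\rceil$ low attributes. Condition on which of its attributes are low, and keep the first $n$. Their parameters are i.i.d. with bounded density.

For $u\in\{0,\pm1\}^n$ put $S_u=\sum_ku_kY_k$. The average of $\|S_u\|^2$ over $u$ is at most $Cd$. So at least $3^n/2$ nonzero $u$ have $\|S_u\|\le C\sqrt d$. Let $U$ be the union of the cubes of side $t$ centered at these sums.

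Let $\mathcal N$ count the ordered pairs $(u,u')$ with $\|S_u-S_{u'}\|_\infty\le t$. Cauchy–Schwarz, applied to the sum of the indicators of the cubes, gives

$$\operatorname{vol}U\ge\frac{9^nt^K}{4\mathcal N}.$$

On $\mathcal S'$, any $K$ of the vectors $Y_k/\eta_k$ form a scaled Vandermonde matrix whose inverse has norm at most $\mathrm{poly}$. This has two consequences.

- A pair $u\ne u'$ differing in fewer than $K$ places is not counted, since $\|S_u-S_{u'}\|_\infty\ge1/\mathrm{poly}$.
- For any other pair $u\ne u'$, integrate over $K$ of the $\eta_k$ at places where they differ. The probability that $\mathcal S'$ holds and the pair is counted is at most $\mathrm{poly}\cdot t^K$.

Since $3^nt^K\ge1$, we obtain

$$\mathbb E[\mathcal N\,1_{\mathcal S'}]\le3^n+\mathrm{poly}\cdot9^nt^K\le\mathrm{poly}\cdot9^nt^K.$$

By Markov's inequality, on $\mathcal S'$ and outside an event of probability $d^{-A}$, we have $\operatorname{vol}U\ge d^{-A}/\mathrm{poly}$. Then some unit cube, with center $z$ of norm $O(\sqrt d)$, meets $U$ in a set $U_0$ of volume $v\ge d^{-A'}$. Here $A'$ is a constant depending on $A$.

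**Step 4: a sum from $I_2$ hits $U_0$.** Condition on the attributes in $I_1$. It remains to find a $\{0,\pm1\}$-combination of the $Y_k$ of low attributes in $I_2$ that lies in $U_0$. Subtracting it from the corresponding $S_u$ gives $w$, which is nonzero because $u\ne0$.

*Extracting uniform vectors.* In the rectangle chosen above, take $K$ short disjoint intervals for $\gamma$. Consider $K$ attributes with one $\gamma_k$ in each interval. As their $\eta_k$ range over the side of the rectangle, $Y_1+\dots+Y_K$ ranges over a parallelotope.

The matrix defining this parallelotope is Lipschitz in the $\gamma_k$, and it and its inverse are bounded, uniformly in $\mu$. For short enough intervals, all these parallelotopes therefore contain a common cube of fixed side. The sum has density at least $c$ on that cube.

Consequently, for a group of $2K$ attributes, the law of

$$Y_1+\dots+Y_K-Y_{K+1}-\dots-Y_{2K},$$

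restricted to the event that all are low, dominates $c$ times the uniform law on a cube $[-r,r]^K$. The constants $c,r$ do not depend on $\mu$.

Divide $I_2$ into such groups. Mark each all-low group independently, with probability equal to the ratio of the dominated density to the dominating one at its sum. Except with probability $e^{-cd}$, at least $cd$ groups are marked. Given the marks, their sums $\zeta_i$ are i.i.d. uniform on $[-r,r]^K$.

*Moving close to $z$.* Use half of the $\zeta_i$. By Hoeffding's inequality and a finite net, except with probability $e^{-cd}$ we have $\sum_i|\xi\cdot\zeta_i|\ge cd$ for all unit $\xi$. The convex set $\{\sum_i\alpha_i\zeta_i:|\alpha_i|\le1\}$ then contains the ball of radius $cd$, and hence contains $z$.

An extreme point of the set of representations of $z$ has at most $K$ coefficients different from $\pm1$. Rounding these gives a signed sum $z'$ with $\|z'-z\|\le C$. Thus $U_1=U_0-z'$ has volume $v$ and lies within a constant distance of the origin.

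*Hitting $U_1$.* Split the other half of the $\zeta_i$ into batches of size $\ell=\lceil A'\log_2d\rceil$, so that $2^\ell v\ge1$. In one batch, let $X$ count the sign vectors $\alpha\in\{\pm1\}^\ell$ with $\alpha_1=1$ and $\sum_i\alpha_i\zeta_i\in U_1$.

By the local central limit theorem for uniform variables, each of these sums has density at least $c\ell^{-K/2}$ on $U_1$. Two distinct sign vectors agree in the first place and differ in another, so their two sums have a bounded joint density. Therefore

$$\mathbb EX\ge c\,\ell^{-K/2}2^\ell v,\qquad\mathbb EX^2\le C\big(2^\ell v+4^\ell v^2\big),\qquad\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge c\,\ell^{-K}.$$

There are at least $cd/\ell$ independent batches. They all fail with probability at most $\exp(-cd/\ell^{K+1})$. This proves (12), and with it Proposition 4. ∎

## A4. Balanced attributes

We prove Theorem 3. Label the attributes so that $\gamma_1>\dots>\gamma_d$, and let $\gamma_->0$ be the bottom of their support.

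W.h.p. $\mathcal S$ holds. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. every interval of length $u$ also contains at most $Cud+d^{2/3}$ of the $\gamma_k$. We condition on strengths with these two properties.

W.h.p. $m=(1+o(1))f2^d$ and $V$ is nearly isotropic. As in Section 6, the assumptions of Section 5 then hold, now with $\kappa=O(1)$. A *class* is a set of points of the cube with given values of the first $K$ attributes.

### The complete vocabulary: part (a)

All $2^{d-K}$ words of a class have the same $\bar W$. Fix an integer $n$. Given an analogy, take its answer $x$ and $n-1$ words of the same class outside the analogy.

In the idealized embedding of Appendix A1, and given $g'$, the distances of these $n$ words to the query are i.i.d. So $x$ is the nearest of them with probability $1/n$.

These distances are $O(\tau\sqrt d)$ w.h.p. The error (3) can therefore change their order only if two squared distances differ by $O(\tau^2d^{-1/2})$. Conditioning on all but one Gaussian coordinate shows that this has probability $o(1)$. The expected accuracy is thus at most $1/n+o(1)$ for every $n$. ∎

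### The effect of deleting words

Let $f<1$, $N=2^d$ and $\Delta=\Sigma-I$. Coordinate $a$ of $\bar W_x$ is $\bar\lambda_a^{1/2}\,\bar e_a\cdot\phi(x)$, where $J\Sigma\bar e_a=\bar\lambda_a\bar e_a$ and $\bar e_a^\top\Sigma\bar e_a=1$.

The matrix $J$ is diagonal with gaps at least $d^{-3}$. So $\bar\lambda_a$ is within $\mathrm{poly}/\sqrt m$ of $\gamma_a$, and $\bar e_a$ is equally close to the coordinate vector of attribute $a$. In particular, words in different classes are at distance at least $c$.

Row $k$ of the eigenvalue equation reads $(\bar\lambda_a-\gamma_k)\bar e_a(k)=\gamma_k(\Delta\bar e_a)(k)$. Hence

$$\bar e_a(k)=\frac{\gamma_k\Delta_{ak}}{\gamma_a-\gamma_k}+O(\mathrm{poly}/m),\qquad a\le K<k.$$

Since $x_ax_k$ sums to zero over the cube,

$$m\Delta_{ak}=\sum_{x\in\{\pm1\}^d}(1_{x\in V}-f)\,x_ax_k.$$

The array $(m\Delta_{ak})_{a\le K<k}$ is thus a sum of $N$ independent centered vectors of norm at most $d$. Its covariance is $Nf(1-f)I$.

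We apply Yurinskii's coupling [20], which states the following. Let $\xi_i$ be independent centered vectors in $\mathbb R^p$, let $u>0$, and put $D=pu^{-3}\sum_i\mathbb E\|\xi_i\|^3$. Then $\sum_i\xi_i$ can be coupled to a centered Gaussian vector with the same covariance, so that their distance exceeds $3u$ with probability at most $CD(1+|\log D|/p)$.

Take $u=N^{2/5}$, so that $D\le d^5N^{-1/5}$. Using also $m=fN(1+O(dN^{-1/2}))$, we obtain i.i.d. standard Gaussians $G_{ak}$ such that w.h.p.

$$\Delta_{ak}=\sqrt{(1-f)/m}\,\big(G_{ak}+O(e^{-cd})\big).$$

Consequently, uniformly over words $x,y$ in the same class,

$$\sqrt m\,(\bar W_x-\bar W_y)=Hw+o(1),\qquad H_{ak}=\frac{2\sqrt{(1-f)\gamma_a}\;\gamma_k}{\gamma_a-\gamma_k}\,G_{ak}, \tag{13}$$

where $w$ consists of the last $d-K$ coordinates of $(x-y)/2$. The entries of $H$ are independent centered Gaussians. Their variances are at least a positive constant depending only on $f$ and the law of the strengths.

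### Too few dimensions: part (b)

W.h.p. each row of $H$ satisfies $\|H_a\|\le C\sqrt d/(\gamma_a-\gamma_{K+1})$. By Hoeffding's inequality, all but $o(N)$ points $x$ of the cube satisfy $|\sum_{k>K}H_{ak}x_k|\le\|H_a\|\log d$ for every $a$. By (13), the words among these points are covered by

$$B\le2^K\prod_{a\le K}\frac{C\sqrt d\,\log d}{\gamma_a-\gamma_{K+1}}$$

boxes of the size required in Lemma 2(a).

The gap $\gamma_{K+1-i}-\gamma_{K+1}$ is at least $d^{-3}$ for all $i\ge1$. By the bound on interval counts, it is at least $ci/d$ for $i\ge2d^{2/3}$. Since $K=O(d/\log d)$,

$$\sum_{a\le K}\log\frac1{\gamma_a-\gamma_{K+1}}\le6d^{2/3}\log d+K\log\frac{Cd}K=o(d).$$

Hence

$$\log B\le\tfrac K2\log d+o(d)\le(1-\varepsilon/2)\,d\log2+o(d).$$

So $m/B\ge e^{cd}$ and $(m/B)^{1/K}\to\infty$. Lemma 2(a) applies. ∎

### Enough dimensions: part (c)

Put $\ell_j=\log\binom dj$. Call a point $x$ of the cube *crowded* if some other point $y$ of its class, at Hamming distance $j$, satisfies

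$$\|Hw\|\le25\,\sigma\sqrt{(K+\ell_j)/\gamma_-}.$$

We allow $y$ to range over the whole class, including deleted words. Whether $x$ is crowded then depends only on $H$.

*Uncrowded answers are found.* Fix an analogy whose answer $x$ is not crowded. A standard Gaussian vector in $\mathbb R^K$ satisfies $\Pr(\|g\|>\sqrt K+u)\le e^{-u^2/2}$. So, except with probability $(d+4)e^{-K}$, both of the following hold:

- the four words of the analogy have $\|g\|\le3\sqrt K$;
- for each $j$, every word $y$ at distance $j$ from $x$ has $\|g_y\|\le3\sqrt{K+\ell_j}$.

In the idealized embedding, the triangle inequality shows that $x$ beats $y$ whenever

$$\|\bar W_x-\bar W_y\|>\tau\bar\lambda_K^{-1/2}\big(2\|g'\|+\|g_x\|+\|g_y\|\big).$$

The right side is at most $(24+o(1))\,\tau\sqrt{(K+\ell_j)/\gamma_-}$. For $y$ in the class of $x$, the inequality follows from (13), with enough margin to absorb (3). For $y$ in another class it holds because $\tau$ is exponentially small. So the analogy is solved.

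*Few words are crowded.* If $w$ has $j$ nonzero entries, the coordinates of $Hw$ are independent Gaussians of variance at least $cj$. Bounding their joint density gives

$$\Pr\big(\|Hw\|\le r\sqrt K\big)\le(Cr^2/j)^{K/2}.$$

Set $u_j=\ell_j/K$. A given $x$ is crowded with probability at most

$$\sum_{j=1}^d\exp\Big\{\frac K2\Big[2u_j+\log(1+u_j)-\log j+\log(C_2\sigma^2)\Big]\Big\}, \tag{14}$$

where $C_2$ depends only on $f$ and the law of the strengths. For large $d$, the first three terms in the bracket sum to at most 3:

- If $j\le d/\log^3d$, then $\ell_j\le d/\log^2d\le K$, so $u_j\le1$.
- If $j>d/\log^3d$, use $u_j\le(d\log2)/K\le(\log d)/(2+\varepsilon)$. The three terms sum to at most $-\frac{\varepsilon}{2+\varepsilon}\log d+O(\log\log d)$, which is negative.

Define $\sigma_*$ by $C_2\sigma_*^2=e^{-5}$. For $\sigma\le\sigma_*$, the sum (14) is at most $de^{-K}=o(1)$. By Markov's inequality, w.h.p. only $o(N)=o(m)$ points are crowded. They carry benchmark weight $o(1)$, so the accuracy tends to 1 in probability. ∎
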